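# Metric Fault-Tolerant Facility Location with Non-Uniform Requirements: Ratio 1.41 When All Are at Least Two, and 1.2785 When All Are at Least Five

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study metric fault-tolerant facility location, in which client $j$ must be connected to $r_j$ distinct open facilities and the requirements $r_j$ may differ. The best published approximation ratio is 1.7245. We give a deterministic LP rounding algorithm whose guarantee depends on the smallest requirement. The ratio is 1.41 if every $r_j\ge2$, it is $4/3$ if every $r_j\ge4$, and it is $\rho^*+\epsilon$ if every $r_j\ge5$, where $\rho^*=1.27846\ldots$ solves $\rho=1+e^{-\rho}$.

All three ratios are below the threshold 1.463 of uncapacitated facility location. The last one matches a lower bound of Rybicki and Byrka, so it is optimal up to $\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. If some $r_j=1$, we only recover the known ratio 1.725. The main new ingredient is a clustering that grows around the fully open facilities.

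## 1 Introduction

In uncapacitated facility location (UFL), one pays to open facilities and then pays the distance from each client to its nearest open facility. A single failure can leave a client of such a solution without service. The *fault-tolerant facility location* (FTFL) problem guards against this by connecting each client to several facilities.

Formally, the input consists of facilities $\mathcal F$ and clients $\mathcal D$ in a metric space with distances $c$, an opening cost $f_i\ge0$ for each facility, and an integer requirement $1\le r_j\le|\mathcal F|$ for each client. A solution opens a set $S\subseteq\mathcal F$ with $|S|\ge\max_jr_j$. The *service cost* of $j$ is the sum of its distances to the $r_j$ nearest members of $S$. We minimize the opening cost plus the total service cost.

FTFL inherits the hardness factor 1.463 of UFL, but only through clients that ask for no redundancy. We show that the problem is easier without such clients, however much the other requirements vary. Our main result (Theorem 5.9) is a deterministic $\gamma$-approximation algorithm for every rational $\gamma\ge\rho(\min_jr_j)$, where $\rho(r)$ is as follows.

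| $r$ | 1 | 2 or 3 | 4 | at least 5 |
|---|---|---|---|---|
| $\rho(r)$ | 1.725 | 1.41 | $4/3$ | $\rho^*=1.27846\ldots$ |

The first entry is not new. The last is the approximation threshold, under the complexity assumption in the abstract. We do not claim that the middle entries are optimal.

**Related Work.** Jain and Vazirani [10] introduced FTFL and obtained a ratio logarithmic in the largest requirement. Guha, Meyerson and Munagala [7] obtained 2.408. Swamy and Shmoys [14] improved this to 2.076, and gave a 1.52-approximation for equal requirements. Byrka, Srinivasan and Swamy [3] reached 1.7245 for general requirements by dependent rounding over a laminar family. Like [3, 14], we round the following relaxation, whose optimal value we denote by $OPT$.

$$\min\ \sum_if_iy_i+\sum_{j}\sum_ic_{ij}x_{ij}\quad\text{s.t.}\quad\sum_ix_{ij}\ge r_j\ \ \forall j,\qquad0\le x_{ij}\le y_i\le1\ \ \forall i,j.\tag{P}$$

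For UFL, the lower bound 1.463 of Guha and Khuller [6] has recently been matched [11, 8].

The work closest to ours is that of Rybicki and Byrka [12]. They studied fault-tolerant facility *placement* [15], where a site may be opened many times, and gave ratios that tend to 1 as the smallest requirement grows. For FTFL they proved that, for any fixed smallest requirement $r\ge2$, a ratio below $\rho^*$ implies $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. (Their Theorem 3 states the constant as 1.278, and its proof gives $\rho^*$.) They asked whether FTFL becomes any easier as $r$ grows. We show that it does, and that their bound is tight from $r=5$ on.

**Our Techniques.** We take three ingredients from [3]: scaling the LP solution and opening the facilities that reach 1, forming inclusion-minimal clusters, and dependent rounding [1, 13] along a laminar family. As in [12], we compare facility counts with Poisson variables.

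The new idea is to use the fully open facilities, which we call *anchors*, to guide the clustering. Anchors are joined by single linkage and attract the fractional facilities around them. A client with an anchor close by then has a backup at about twice its radius, where the usual clustering argument [5] gives three times the radius.

Our clusters can have unbounded diameter. However, a cluster can only stretch far from a client along a chain of anchors, and each anchor on the chain is another backup. The analysis balances the cost of walking along such a chain against the slack that scaling creates at smaller distances.

## 2 Pipage rounding along a tree

Write $z(X)=\sum_{i\in X}z_i$ and $x_+=\max(x,0)$. Let $\mathrm{Poi}(\mu)$ be a Poisson variable with mean $\mu$. Let $\langle v\rangle$ be the variable with values in $\{\lfloor v\rfloor,\lceil v\rceil\}$ and mean $v$. Summands of these two kinds are always independent.

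We write $Y\preceq Y'$ if $\mathrm E\,\varphi(Y)\le\mathrm E\,\varphi(Y')$ for all convex $\varphi$. This order is preserved by adding an independent variable, and $\langle v\rangle\preceq Y$ for every integer-valued $Y$ with mean $v$. Hence

$$\langle v'\rangle+\mathrm{Poi}(\mu-v')\preceq\langle v\rangle+\mathrm{Poi}(\mu-v)\qquad\text{for }0\le v\le v'\le\mu.\tag1$$

We also use the identity $\frac{d}{d\mu}\mathrm E\,\varphi(\mathrm{Poi}(\mu))=\mathrm E[\varphi(\mathrm{Poi}(\mu)+1)-\varphi(\mathrm{Poi}(\mu))]$. It shows that $\mathrm E\,\varphi(\mathrm{Poi}(\mu))$ is convex in $\mu$ when $\varphi$ is convex.

Suppose we are given values $z_i\in(0,1]$ and a binary tree whose leaves are the facilities. We identify a node with its set of leaves. Each processed node has one distinguished facility, its *carrier*, and all its other facilities have value 0 or 1. A leaf is its own carrier.

We process children before parents. Let the carriers of the two children have values $w$ and $w'$.

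- If $w+w'\le1$, one of them gets value 0. The other gets $w+w'$ and becomes the carrier.
- If $w+w'>1$, one of them gets value 1. The other gets $w+w'-1$ and becomes the carrier.

A coin decides which is which, with the bias that preserves both expectations. The carrier of the root is finally set to 1 with probability equal to its value, and to 0 otherwise. Let $S$ be the set of facilities with value 1. The carrier of $C$ always has value $z(C)+1-\lceil z(C)\rceil$, so all biases are fixed in advance and the coins can be tossed independently.

The next lemma collects properties of a familiar kind. Part (ii) is a variant of [3, Theorem 1], and the proof of (iii) is in the spirit of the strong Rayleigh property of sampling schemes [2].

**Lemma 2.1** *Let $X$ be any set of facilities.*

*(i) $\Pr[i\in S]=z_i$ for each $i$, and $|S\cap C|\ge\lfloor z(C)\rfloor$ for each node $C$.*

*(ii) Let $C_1,\dots,C_q\subseteq X$ be disjoint nodes, and let $0\le v\le z(C_1)+\sum_{l\ge2}\lfloor z(C_l)\rfloor$, with $v=0$ if $q=0$. Then $|S\cap X|\preceq\langle v\rangle+\mathrm{Poi}(z(X)-v)$.*

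*(iii) For each integer $\ell\le z(X)-1$, we have $\Pr[|S\cap X|\le\ell]\le\Pr[\mathrm{Poi}(z(X))\le\ell]$.*

*(iv) The distribution of $|S\cap X|$, given the outcomes of any set of coins, can be computed in polynomial time.*

**Proof :** Part (i) is immediate from the procedure.

For (ii), fix a convex $\varphi$. Let $\Phi(z)$ be the expectation of $\varphi(|S\cap X|)$ when the coordinates of $z$ are rounded independently. This function is multilinear with nonnegative mixed second derivatives. It is therefore concave along every direction that raises one coordinate and lowers another equally, so no step of the procedure increases $\mathrm E\,\Phi$.

The order of processing does not affect the distribution of $S$, so process the subtrees $C_1,\dots,C_q$ first. Independent rounding would then give $\langle z(C_l)\rangle$ facilities in $C_l$, and $\langle z_i\rangle$ for each other $i\in X$. By (1), we may replace each of these variables except $\langle z(C_1)\rangle$ by the integer part of its mean plus a Poisson variable. This proves (ii) for the largest allowed $v$, and (1) gives the smaller values.

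For (iii) and (iv), consider the moment just after $C$ is processed. Let $P^0_C(\xi)$ be the probability generating function of the number of non-carriers in $X\cap C$ with value 1. Let $P^1_C(\xi)$ be that of this number plus the indicator that the carrier is in $X$. At a leaf, $P^0=1$ and $P^1\in\{1,\xi\}$. If $C$ has children $C',C''$ and its coin has bias $\alpha$, put

$$W=\alpha P^1_{C'}P^0_{C''}+(1-\alpha)P^0_{C'}P^1_{C''}.$$

Then $(P_C^0,P_C^1)$ equals $(P^0_{C'}P^0_{C''},\,W)$ if $w+w'\le1$, and $(W,\,P^1_{C'}P^1_{C''})$ otherwise. The generating function of $|S\cap X|$ is a convex combination of the two polynomials at the root. Fixing a coin changes its bias to 0 or 1, which proves (iv).

Now fix a complex $\xi\notin(-\infty,0]$, and let $K$ be the convex cone generated by 1 and $\xi$, with the origin removed. Both $K$ and $\{1/\zeta:\zeta\in K\}$ are convex. By induction, $P_C^0\ne0$ and $P^1_C/P^0_C\in K$, because the ratio at a parent is a weighted arithmetic or harmonic mean of the ratios at its children. So the generating function of $|S\cap X|$ has only real nonpositive roots, and $|S\cap X|$ is distributed as a sum of independent $\{0,1\}$-variables.

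Hoeffding [9, Theorem 4] proved that a sum $Y$ of $n$ such variables with mean $\mu$ satisfies $\Pr[Y\le\ell]\le\Pr[\mathrm{Bin}(n,\mu/n)\le\ell]$ for all integers $\ell\le\mu-1$. Adding variables that are identically zero and letting $n\to\infty$ gives (iii). ■

## 3 Clustering around open facilities: an overview

This section is for intuition only. In the hard instances of [12], every client has $r-1$ free facilities at its own location and obtains its last unit of service at distance 1. After scaling by $\gamma$ and rounding, that unit is missing with probability about $e^{-\gamma}$. A backup at distance 3 would give expected cost $1+2e^{-\gamma}$. But a client that shares a facility with a neighbor is at distance 2 from the neighbor's free facilities. Using one of them gives $1+e^{-\gamma}$, which equals $\gamma$ at $\gamma=\rho^*$.

Three things go wrong in general instances.

First, the neighbor may have no anchor nearby. We therefore run a clock $\tau$. An anchor claims the facilities within distance $\tau$, whereas a client forms clusters only within radius $\tau/2$. In either case, a facility taken at time $\tau$ is within distance $\tau$ of an open facility.

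Second, a client's anchors need not be at one location. The fractional facilities they claim should still be rounded together, much like the bundles used for $k$-median [4]. We achieve this by joining anchors that are within distance $\tau$.

Third, one anchor may claim several units of a client's fractional service, although it can replace only one. We show that successive backups are then at most $\tau$ apart. The cost of the backups is thus quadratic in the number of missing facilities. For $r_j\ge5$ we can afford this at $\gamma=\rho^*$.

## 4 Algorithm details

Let $\gamma>1$ be a rational parameter and $(x,y)$ an optimal solution to (P).

**Phase 1 (Scaling).** Discard the facilities with $y_i=0$, and set $z_i=\min(1,\gamma y_i)$ for the rest. A facility with $z_i=1$ is an *anchor*.

**Phase 2 (Clustering).** We maintain a partition of the facilities into *blocks*, initially singletons. A block is *anchored* if it contains an anchor, and *free* otherwise. Put $\mathrm{fr}(C)=z(C)-\lfloor z(C)\rfloor$. Increase $\tau$ from 0, and at each time apply the following rules in any order until none applies.

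C1. If two anchors in different blocks are within distance $\tau$, merge their blocks.

C2. If all members of a free block are within distance $\tau$ of one anchor, merge the block with that anchor's block.

C3. Suppose the free blocks contained in the closed ball of radius $\tau/2$ around some client satisfy $\sum\mathrm{fr}(C)\ge1$. Choose an inclusion-minimal subfamily with this property and merge it into one block.

There are fewer than $|\mathcal F|$ merges. The only relevant times are the distances between facilities and twice the distances between clients and facilities. So this phase takes polynomial time. By the *blocks at time $\tau$* we mean the partition after all merges at times up to and including $\tau$.

**Phase 3 (Rounding).** Record each merge as a sequence of binary merges, and join the final blocks arbitrarily. This gives a binary tree in which every block ever formed is a node. Round $z$ along this tree as in Section 2, open $S$, and connect each client $j$ to its $r_j$ nearest open facilities.

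The solution is feasible because $|S|\ge\lfloor z(\mathcal F)\rfloor\ge r_j$ for every $j$. All anchors are open.

## 5 Analysis

We first establish the properties of the clustering (Lemmas 5.1 and 5.2) and bound the cost of backups (Lemmas 5.3 and 5.4). We then bound the service cost of one client, with cases according to how much of its requirement is left after its nearby anchors are counted (Lemmas 5.5–5.8). Theorem 5.9 combines the cases. All numerical values below come from explicit expressions in exponentials and are rounded in the safe direction.

### 5.1 Properties of the clustering

**Lemma 5.1** *The blocks at time $\tau$ have the following properties.*

*(i) In an anchored block, every facility is within distance $\tau$ of an anchor of the block. Any two anchors of the block are joined by a chain of its anchors with steps of length at most $\tau$.*

*(ii) A free block $C$ has diameter at most $\tau$, and $z(X)\le\lfloor z(C)\rfloor$ for every proper subset $X$ of $C$.*

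**Proof :** Part (i) and the diameter bound follow directly from the rules. The last claim holds for singletons. Suppose C3 forms $C$ from $C_1,\dots,C_q$, and that $X$ misses a member of $C_1$. Minimality gives $\sum_{l\ge2}\mathrm{fr}(C_l)<1$. By induction,

$$z(X)\le\lfloor z(C_1)\rfloor+\sum_{l\ge2}z(C_l)<\sum_l\lfloor z(C_l)\rfloor+1\le\lfloor z(C)\rfloor.\qquad■$$

From now on fix a client $j$ and write $r=r_j$. Let $B(t)$ be the set of facilities within distance $t$ of $j$. We use the following notation.

- $a(t)$ is the number of anchors in $B(t)$, and $k(t)=r-a(t)$.
- $m(t)$ is the total $z$-value of the non-anchors in $B(t)$, and $u(t)=a(t)+m(t)$.
- $N(t)=|S\cap B(t)|$, and $D(t)=(r-N(t))_+$.
- $\delta$ is the distance from $j$ to the nearest anchor, or $\infty$ if there is none.
- $\tau(t)=t+\min(t,\delta)$.

**Lemma 5.2** *Let $0\le t\le T$ and $T'=T+\tau(t)$. Suppose no anchor has distance from $j$ in $(T,T']$. Then $N(T')\ge\lfloor u(t)\rfloor$ always, and*

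$$N(T')\preceq\langle v\rangle+\mathrm{Poi}(u(T')-v)$$

*for all $0\le v\le\lfloor u(t)\rfloor$. If $t\ge\delta$, this holds for all $0\le v\le u(t)$.*

**Proof :** Consider the blocks at time $\tau=\tau(t)$ that meet $B=B(t)$. We first show that they lie in $B(T')$. For a free block this follows from its diameter. An anchored block has an anchor in $B(t+\tau)$, and hence in $B(T)$. A chain with steps at most $\tau$ cannot cross $(T,T']$, so all its anchors are in $B(T)$ and the block lies in $B(T')$.

Call such a block *inner* if it is free and contained in $B$, or if it has an anchor in $B$. Every other block $C$ meeting $B$ satisfies $z(C\cap B)\le\lfloor z(C)\rfloor$. For a free block this is Lemma 5.1(ii), and an anchored one has an anchor outside $B$.

If $t<\delta$, the inner blocks are free and $\tau=2t$. Rule C3 does not apply, so their fractional parts sum to less than 1. If $t\ge\delta$, all of $B$ is within distance $\tau$ of the anchor nearest to $j$. Rules C1 and C2 do not apply, so that anchor's block $M$ is the only inner block.

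In both cases the sum of $\lfloor z(C)\rfloor$ over the blocks meeting $B$ exceeds $u(t)-1$, so it is at least $\lfloor u(t)\rfloor$. In the second case we also have $z(M)+\sum_{C\ne M}\lfloor z(C)\rfloor\ge u(t)$. Now apply Lemma 2.1(i) and (ii). ■

### 5.2 Slack and excess

The service cost of $j$ is $\int_0^\infty D(t)\,dt$. Since $\gamma\,y(B(t))\le\gamma a(t)+m(t)$, we have

$$\gamma\sum_ic_{ij}x_{ij}\ \ge\ \gamma\int_0^\infty\big(r-y(B(t))\big)_+dt\ \ge\ \int_0^\infty\big(\gamma k(t)-m(t)\big)_+dt.\tag2$$

Our goal is to prove, for $\rho=\rho(r)$, that

$$\int_0^\infty\mathrm E\,D(t)\,dt\ \le\ \int_0^\infty\big(\rho k(t)-m(t)\big)_+dt.\tag3$$

The right side is nondecreasing in $\rho$. Below we always have $\rho\ge\rho^*$, and we write $\theta=\rho-1$.

Let $R_\ell=\min\{t\ge0:u(t)\ge\ell\}$ and $R=R_r$. Define $\psi_p(n)=\sum_{l=1}^pl\cdot\mathbf 1[n\ge l]$. Note that $\psi_\infty(n)=n_+(n_++1)/2$ is convex. For $t<R$ put $p(t)=k(t)-\lfloor m(t)\rfloor\ge1$.

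**Lemma 5.3** *For every outcome of the rounding,*

$$\int_R^\infty D(T)\,dT\ \le\ \int_0^R\tau'(t)\,\psi_{p(t)}\big(D(R+\tau(t))\big)\,dt\ \le\ \int_R^{R+\tau(R)}\psi_\infty(D(T))\,dT.$$

**Proof :** Let $d_\ell$ be the distance from $j$ to its $\ell$th nearest open facility, with $d_0=0$. For $1\le\ell\le r$ put $T=\max(d_{\ell-1},R)$. Either there is an anchor at distance in $(T,T+\tau(R_\ell)]$, or Lemma 5.2 applies with $t=R_\ell$. In both cases $d_\ell\le T+\tau(R_\ell)$.

Let $e_\ell=(d_\ell-R)_+$ and $l=r-\ell+1$. Then

$$e_\ell-e_{\ell-1}\le\min\big(e_\ell,\tau(R_\ell)\big)=\int_0^{R_\ell}\tau'(t)\,\mathbf 1\big[D(R+\tau(t))\ge l\big]\,dt.$$

The left side of the lemma equals $\sum_\ell e_\ell=\sum_\ell(r-\ell+1)(e_\ell-e_{\ell-1})$. Also, $t<R_\ell$ holds exactly when $l\le p(t)$. This gives the first inequality. The second follows by substituting $T=R+\tau(t)$. ■

If $R=0$, the service cost is zero, so assume $R>0$. The *residual requirement* of $j$ is $\kappa=\min_{t<R}k(t)\ge1$. By monotonicity,

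$$m(t)<\kappa\le k(t)\ \text{ for }t<R,\qquad k(T)\le\min\big(\kappa,m(T)\big)\ \text{ for }T\ge R.$$

For $t<R$, the *slack* is $s(t)=\rho k(t)-m(t)-\mathrm E\,D(t)$. Let $L_k(m)=\mathrm E(\mathrm{Poi}(m)-k)_+$, which is convex and increasing in $m$ and decreasing in $k$. Lemma 2.1(ii), with the anchors as the nodes, gives

$$s(t)=\theta k(t)-\mathrm E(N(t)-r)_+\ \ge\ \theta k(t)-L_{k(t)}(m(t)).\tag4$$

We record the following upper bounds.

| $L_2(1)$ | $L_2(2)$ | $L_3(2)$ | $L_3(3)$ | $L_4(2)$ | $L_4(3)$ | $L_5(3)$ |
|---|---|---|---|---|---|---|
| .104 | .542 | .219 | .673 | .076 | .320 | .135 |

For $T\ge R$, the *excess* is

$$\mathrm{ex}_p(T)=\mathrm E\,\psi_p(D(T))-\big(\rho k(T)-m(T)\big)_+.$$

It is zero if $k(T)\le0$. To bound it otherwise, define

$$Q_p(k,m)=\sum_{l=1}^pl\Pr[\mathrm{Poi}(m)\le k-l],\qquad G_p(k)=Q_p(k,\rho k).$$

**Lemma 5.4** *Let $T\ge R$, $k=k(T)\ge1$ and $m=m(T)$.*

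*(i) $\mathrm{ex}_p(T)\le Q_p(k,m)-(\rho k-m)_+$.*

*(ii) If $k\le6$ or $p=1$, then $\mathrm{ex}_p(T)\le G_p(k)$. In all cases $\mathrm{ex}_p(T)\le\max(G_p(k),0.36)$.*

*(iii) If $0\le v\le k\le3$ and $N(T)\preceq a(T)+\langle v\rangle+\mathrm{Poi}(m-v)$, then*

$$\mathrm{ex}_\infty(T)\le\mathrm E\,\psi_\infty\big(k-\langle v\rangle-\mathrm{Poi}(\rho k-v)\big).$$

**Proof :** Since $m\ge k$, part (i) is Lemma 2.1(iii) applied to the non-anchors of $B(T)$.

We have $-\partial Q_p/\partial m=\sum_{l\le p}l\Pr[\mathrm{Poi}(m)=k-l]$. This is at most 1 when $p=1$. For $m\ge k$ it is always at most $\mathrm E(k-\mathrm{Poi}(k))_+=k\Pr[\mathrm{Poi}(k)=k]\le\sqrt{k/2\pi}$, which is below 1 for $k\le6$. In these cases the bound in (i) is largest at $m=\rho k$.

The same argument proves (iii). Indeed, $\mathrm E\,\psi_\infty(k-\langle v\rangle-\mathrm{Poi}(m-v))$ decreases in $m$ at rate $\mathrm E(k-\langle v\rangle-\mathrm{Poi}(m-v))_+$, which is at most $\mathrm E(k-\mathrm{Poi}(m))_+$ by (1).

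For general $k$, the function $Q_p(k,m)$ is convex and decreasing on $m\ge k$. So the bound in (i) is largest at $m=\rho k$ or at $m=k$. For $Y=(k-\mathrm{Poi}(k))_+$ we have $\mathrm E\,Y^2=k\Pr[\mathrm{Poi}(k)<k]\le k/2$, because $k$ is a median of $\mathrm{Poi}(k)$. The value at $m=k$ is thus at most $k/4+\sqrt k/5-0.278k<0.36$. ■

### 5.3 Large residual requirement

In the first case, the slack at each radius $t$ pays for the excess at $R+\tau(t)$.

**Lemma 5.5** *Inequality (3) holds in each of the following cases:*

*(a) $\rho=\rho^*$, $r\ge5$ and $\kappa\ge4$;*

*(b) $\rho=4/3$, $r=4$ and $\kappa\ge3$;*

*(c) $\rho=1.41$, $r=3$ and $\kappa\ge2$;*

*(d) $\rho=1.725$ and $r=1$.*

**Proof :** Fix $t<R$, and write $k=k(t)$, $p=p(t)$ and $T=R+\tau(t)$. Since $m(t)<k-p+1$, inequality (4) gives

$$s(t)\ge S_p(k):=\theta k-L_k(k-p+1),$$

and $S_p(k)$ is nondecreasing in $p$. By Lemma 5.3 it suffices to prove $S_p(k)\ge\tau'(t)\,\mathrm{ex}_p(T)$. Here $\tau'(t)=2$ if $k=r$, and $\tau'(t)=1$ otherwise. We bound the excess by Lemma 5.4(ii), using $k(T)\le k$.

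(a) The table gives upper bounds on $G_p$ and lower bounds on $S_p$ for $\rho=\rho^*$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $G_1$ | .279 | .276 | .264 | .250 | .236 | .224 | .212 | .201 | .191 | .181 | .172 |
| $G_2$ | .279 | .431 | .473 | .481 | .475 | .464 | .450 | .434 | .417 | .401 | .385 |
| $G_3$ | .279 | .431 | .537 | .591 | .615 | .622 | .620 | .611 | .598 | .582 | .565 |
| $G_\infty$ | .279 | .431 | .537 | .615 | .673 | .717 | .749 | .772 | .788 | .799 | .804 |
| $S_1$ | | | | .332 | .514 | .707 | .906 | | | | |
| $S_2$ | | | | .794 | .982 | 1.177 | 1.379 | | | | |
| $S_3$ | | | | 1.038 | 1.257 | 1.475 | 1.693 | | | | |

If $k=4$, then $\tau'(t)=1$, and we use $S_1(4)\ge.279$ and $S_2(4)\ge.615$.

If $k=5$ and $p=1$, then $m(T)\ge4$. The excess is at most $Q_1(3,4)<.239$ if $k(T)\le3$, and at most $.250$ otherwise. In both cases $S_1(5)$ is more than twice as large. For $k=5$ and $p\ge2$ we use $S_2(5)\ge2(.481)$, $S_3(5)\ge2(.615)$ and $S_4(5)>1.369>2(.673)$.

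If $k=6$, we use $S_1(6)\ge2(.279)$, $S_2(6)\ge2(.481)$ and $S_3(6)\ge2(.717)$.

For $k\ge7$ and $p\le3$ we claim that $S_p(k+1)\ge S_p(k)+0.19$. Let $Z=\mathrm{Poi}(1)-1$. The numbers $\mathrm E(n+Z)_+-n_+$, for $n\in\mathbb Z$, are nonnegative and sum to $\mathrm E\,Z^2/2=1/2$. Hence

$$L_{k+1}(\mu+1)-L_k(\mu)\le\tfrac12\max_n\Pr[\mathrm{Poi}(\mu)=n].$$

The right side is nonincreasing in $\mu$ and is below $0.088$ at $\mu=5$, which proves the claim. So the cases $7\le k\le11$ follow from $S_1(7)\ge2(.279)$, $S_2(7)\ge2(.481)$ and $S_3(7)\ge2(.804)$.

For $k\ge12$ the claim gives $S_1\ge1.85$, $S_2\ge2.32$ and $S_3\ge2.64$. For all integers $n$ we have $\psi_p(n)\le A_p(5/3)^n$, with $A_1=0.6$, $A_2=1.08$ and $A_\infty=1.296$. For every $k'\ge1$,

$$\mathrm E\,(5/3)^{k'-\mathrm{Poi}(\rho^*k')}=e^{k'(\ln(5/3)-0.4\rho^*)}\le1.$$

Thus $G_p(k')\le A_p$, and the slack again exceeds twice the excess.

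(b) For $k'\le4$ we have $G_1(k')\le.264$, $G_2(k')\le.422$ and $G_\infty(k')\le.531$. For $k=3$, where $\tau'=1$, we have $S_1\ge.327$ and $S_2\ge.781$. For $k=4$ we have $S_1\ge.551$, $S_2\ge1.013$ and $S_3\ge1.257$.

(c) For $k'\le3$ we have $G_1(k')\le.245$ and $G_\infty(k')\le.403$. For $k=2$, where $\tau'=1$, we have $S_1\ge.278$ and $S_2\ge.716$. For $k=3$ we have $S_1\ge.557$ and $S_2\ge1.011$.

(d) Here $k=p=1$, and $S_1(1)=0.725-e^{-1}>2e^{-1.725}=2G_1(1)$. ■

### 5.4 Residual requirement two or three

Here the slack at a single radius can be too small, so we carry slack forward from smaller radii. Define $g(t)=-s(t)$ for $t<R$, and $g(t)=\mathrm{ex}_\infty(t)$ for $t\ge R$. By Lemma 5.3, inequality (3) follows from

$$\int_0^{R+\tau(R)}g(t)\,dt\le0.\tag5$$

**Lemma 5.6** *Inequality (3) holds with $\rho=\rho^*$ if $r\ge5$ and $\kappa\in\{2,3\}$. It holds with $\rho=4/3$ if $r=4$ and $\kappa=2$.*

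**Proof :** Take $\rho=\rho^*$ and $r\ge5$ first. Since $\kappa<r$, we have $\delta<R$ and $R+\tau(R)=2R+\delta$. Put $\beta=0.15$ and $h=0.61$, and define

$$H(t)=\min\big(h,\ \theta k(t)-\beta m(t)\big)\ \text{ for }t<R,\qquad H(t)=0\ \text{ for }t\ge R.$$

On $[0,R)$ we have $m(t)<\kappa\le3$. So $H$ is positive there, and $H(t)=h$ whenever $k(t)\ge4$. We will prove

$$g(t)+2H(t)\le0\qquad\text{for }0\le t<\delta,\tag6$$

$$g(2t+\delta)+2H(2t+\delta)\le H(t)\qquad\text{for }0\le t<R.\tag7$$

Integrating these gives $\int_0^{2R+\delta}(g+2H)\le2\int_0^RH$, which is (5).

Inequality (6) holds because $s(t)\ge5\theta-L_5(3)>1.25>2h$ for $t<\delta$.

For (7), let $t'=2t+\delta$ and let $V$ be the left side. Write $k,m$ for the values at $t$, and $k',m'$ for those at $t'$. We must show that $V\le h$, and that $V\le\theta k-\beta m$ when $k\in\{2,3\}$. If $k'=k$, there is no anchor at distance in $(t,t']$. This forces $t\ge\delta$, and Lemma 5.2 gives

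$$N(t')\preceq a(t')+\langle v\rangle+\mathrm{Poi}(m'-v)\qquad\text{for }0\le v\le m.\tag8$$

*Case 1: $t'<R$.* Let $L=\mathrm E(N(t')-r)_+\le L_{k'}(m')$. Then

$$V\le L-\theta k'+2h\qquad\text{and}\qquad V\le L+\theta k'-2\beta m'.\tag9$$

We first check that $V\le h$.

- If $k'\ge4$, or if $k'=3$ and $m'\le2$, then $\theta k'-L\ge\min(4\theta-.320,\ 3\theta-.219)>h$. The first bound in (9) suffices.
- If $k'=3$ and $m'>2$, the second bound is at most $L_3(m')+3\theta-2\beta m'$. This is convex in $m'$, and below $h$ at $m'=2$ and $m'=3$.
- If $k'=2$, then $L\le.271m'$, so $V\le2\theta<h$.

Next we check that $V\le\theta k-\beta m$ for $k\le3$. If $(k,k')=(3,2)$, then $L-\beta m'\le.121m'<\theta$, and the second bound in (9) suffices.

If $k'=k$, we need $L\le\beta(2m'-m)$. By (8), $L\le\Lambda(m')$, where $\Lambda(\mu)=\mathrm E(\langle m\rangle+\mathrm{Poi}(\mu-m)-k)_+$. The function $\Lambda$ is convex and $\Lambda(m)=0$. So it is enough to show $\Lambda(k)\le\beta(k+w)$, where $w=k-m$. Direct calculation gives

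$$\Lambda(k)=we^{-w}\ \text{ if }w\le1,\qquad\Lambda(k)=w^2e^{-w}\ \text{ if }1\le w\le2.$$

After division by $2+w$, these expressions are largest at $w=\sqrt3-1$ and $w=(\sqrt{17}-1)/2$ respectively, and both maxima are below $.144<\beta$. If $w>2$, then $k=3$ and $\Lambda(k)\le L_3(3)<5\beta$.

*Case 2: $t'\ge R$.* Now $V=\mathrm{ex}_\infty(t')$, and we may assume $1\le k'\le3$. Lemma 5.4(ii) gives $V\le.537<h$. It remains to show $V\le\theta k-\beta m$ for $k\in\{2,3\}$.

Suppose $k'=1$. Then $V\le\min(.279,e^{-m})$. If $k=3$ or $m\le1.8$, we have $\theta k-\beta m>.286$. Otherwise $e^{-m}<.166<2\theta-2\beta$.

Suppose $(k,k')=(3,2)$. If $m\le2.6$, then $V\le.431<3\theta-\beta m$. Otherwise $V\le Q_\infty(2,m)=(3+m)e^{-m}$. The convex function $(3+m)e^{-m}+\beta m$ is below $.81<3\theta$ at both $m=2.6$ and $m=3$.

Suppose $k'=k$. We apply (8) and Lemma 5.4(iii) with the following choices of $v$.

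| $k$ | range of $m$ | $v$ | $V$ is at most | $\theta k-\beta m$ is at least |
|---|---|---|---|---|
| 2 | $[0,0.8)$ | 0 | .431 | .436 |
| 2 | $[0.8,1)$ | 0.8 | .303 | .406 |
| 2 | $[1,2)$ | 1 | .211 | .256 |
| 3 | $[0,1)$ | 0 | .537 | .685 |
| 3 | $[1,3)$ | 1 | .343 | .385 |

This proves (7).

Apart from $\kappa<r$, the assumption $r\ge5$ was used only in (6). If $r=4$ and $\kappa=2$, measure the slack with $\rho=4/3$ on $[0,\delta)$ and keep $\rho^*$ elsewhere. Then $s(t)\ge4/3-L_4(2)>2h$ on $[0,\delta)$, and the same proof gives (3) with $\rho=4/3$. ■

**Lemma 5.7** *Inequality (3) holds with $\rho=1.41$ if $r=\kappa=2$.*

**Proof :** Here $\delta\ge R$, so $\tau(t)=2t$ for $t\le R$. For $t<R$, let $H(t)$ be $.35$, $.245$ or $.185$ according as $m(t)$ lies in $[0,1)$, $[1,1.7)$ or $[1.7,2)$. Let $H(t)=0$ for $t\ge R$. Inequality (5) follows by integrating

$$V:=g(3t)+3H(3t)\le H(t)\qquad(0\le t<R),$$

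which we now prove. Write $m=m(t)$ and $m'=m(3t)$. If $m\ge1$ and $k(3t)=2$, then Lemma 5.2 gives $N(3t)\preceq1+\mathrm{Poi}(m'-1)$.

Suppose $3t<R$. If $m<1$, then $V\le L_2(m')-.82+3H(3t)$. On the three ranges of $m'$ this is at most $.334$, $.292$ and $.277$. If $m\ge1$, then $V\le L_1(m'-1)-.82+3H(3t)\le.112$.

Suppose $3t\ge R$. If $m<1$, Lemma 5.4(ii) gives $V\le.347$. If $m\ge1$ and $k(3t)=2$, Lemma 5.4(iii) gives $V\le e^{-1.82}<.163$. If $k(3t)\le1$, then $V\le\min(e^{-1.41},e^{-m})\le H(t)$. ■

### 5.5 Residual requirement one

This case includes the hard instances described in Section 3, and it determines the constant $\rho^*$.

**Lemma 5.8** *Let $\kappa=1$. Inequality (3) holds with $\rho=\rho^*$ if $r\ge4$, and with $\rho=1.41$ if $r\ge2$.*

**Proof :** Let $d<R$ be the distance from $j$ to its $(r-1)$th nearest anchor, and put $\Delta=d+\delta$. Let $b$ be the least radius for which $N(b)\ge r$ with probability 1. Then $b\ge R$, we have $k(T)=1$ on $[d,b)$, and $\mathrm E\,D(T)=0$ for $T\ge b$. Put $t^*=(b-\delta)/2$. Let $\chi(v)=(1-v)e^v$, which decreases from 1 to 0 on $[0,1]$.

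We claim that for $d\le t<t^*$ we have $m(t)<1$ and

$$\mathrm E\,D(T)\le\chi(m(t))\,e^{-m(T)}\qquad\text{for }t+\Delta\le T<b.\tag{10}$$

Consider the blocks at time $t+\delta$. The $r-1$ anchors of $B(d)$ lie in one block $M$. There is no other anchor in $B(2t+\delta)$, because $2t+\delta<b$. By Lemma 5.1(i), $M\subseteq B(t+\Delta)$, and no other anchored block meets $B(t)$.

A free block $C$ meeting $B(t)$ cannot lie inside $B(t)$, by rule C2. Lemma 5.1(ii) would then give $\lfloor z(C)\rfloor\ge1$ and $C\subseteq B(2t+\delta)$. This would force $N(2t+\delta)\ge r$, contrary to the choice of $b$. Hence $B(t)\subseteq M$. The choice of $b$ also gives $z(M)<r$, so $m(t)<1$. Lemma 2.1(ii), with the node $M$ and $v=u(t)$, now proves (10).

Lemma 2.1(ii) also gives $\mathrm E\,D(T)\le e^{-m(T)}$ on all of $[d,b)$. For $0\le\alpha\le1$ and $m\ge0$, we have

$$\alpha e^{-m}-(\rho-m)_+\le\alpha e^{-\rho}.\tag{11}$$

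Let $I=\int_d^b\big(\mathrm E\,D(T)-(\rho-m(T))_+\big)\,dT$. It suffices to show that $I\le\int_0^ds(t)\,dt$.

If $t^*\le d$, then $b-d\le\Delta$, and (11) gives $I\le e^{-\rho}\Delta$. Otherwise, split $[d,b)$ at $t^*$ and $t^*+\Delta$. The middle interval contributes at most $e^{-\rho}\Delta$. The outer intervals have equal length, and we pair $t\in[d,t^*)$ with $t+t^*+\delta\ge t+\Delta$. Put $v(t)=m(t-\Delta)$ if $t\ge d+\Delta$, and $v(t)=0$ otherwise. By (10) and (11),

$$I\le e^{-\rho}\Delta+\int_{[d,t^*)}\omega\big(v(t),m(t)\big)\,dt,\qquad\omega(v,m)=\chi(v)e^{-m}+m-\rho+e^{-\rho}\chi(m).\tag{12}$$

This also covers $t^*\le d$, when the interval is empty.

*The value $\rho=1.41$.* The function $e^{-m}+m+.23\chi(m)$ is increasing on $[0,1]$, since its derivative is at least $(1-e^{-1}-.23e)m$. So $\omega\le1+e^{-1}+(e^{-1.41}-.23)-1.41<0$, and $I\le e^{-\rho}\Delta\le.49d$. On $[0,d)$ we have $k(t)\ge2$ and $m(t)<1$, so $s(t)\ge.82-.104>.49$.

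*The value $\rho=\rho^*$.* Now $e^{-\rho}=\theta$. Define

$$\Omega(m)=m^2/2-\theta\,(1-\chi(m)).$$

Then $\Omega'(m)=m(1-\theta e^m)\ge0$ on $[0,1]$, and $\Omega(1)=\frac12-\theta$. For $0\le v\le m\le1$, the bound $e^{-w}\le1-w+w^2/2$ with $w=m-v$ gives $\chi(v)e^{-m}+m-1\le(m^2-v^2)/2$. Therefore

$$\omega(v,m)\le\Omega(m)-\Omega(v).\tag{13}$$

For $v=0$ we can say more. We have $\Omega(m)-\omega(0,m)=m^2/2+1-m-e^{-m}$. This function and $L_2(m)$ both vanish at 0 together with their first derivatives. Their second derivatives satisfy $1-e^{-m}\ge me^{-m}$. Hence

$$\omega(0,m)\le\Omega(m)-L_2(m).\tag{14}$$

If $\Delta=0$, then (12) and (13) give $I\le0$. Otherwise let $\lambda=L_2(m(d))<.104$. For $t_0\in[d,d+\Delta)$, sum $\omega(v(t),m(t))$ over those $t\in\{t_0,t_0+\Delta,\dots\}$ that are below $t^*$. Using (14) for the first term and (13) for the others, the sum is at most $\Omega(1)-\lambda$. This number is positive, so it also bounds an empty sum. Integrating over $t_0$ gives

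$$I\le\theta\Delta+\big(\tfrac12-\theta-\lambda\big)\Delta=\big(\tfrac12-\lambda\big)(d+\delta).$$

By (4), $s(t)\ge2\theta-\lambda\ge\frac12-\lambda$ on $[\delta,d)$. On $[0,\delta)$ we have $s(t)\ge r\theta-\lambda\ge2(\frac12-\lambda)$, since $r\ge4$. So $\int_0^ds\ge(\frac12-\lambda)(d+\delta)\ge I$. ■

### 5.6 The approximation guarantee

**Theorem 5.9** *Let $\rho(1)=1.725$, $\rho(2)=\rho(3)=1.41$, $\rho(4)=4/3$, and $\rho(r)=\rho^*$ for $r\ge5$. Given a metric FTFL instance and a rational $\gamma\ge\rho(\min_jr_j)$, one can find a solution of cost at most $\gamma\cdot OPT$ in deterministic polynomial time.*

**Proof :** Inequality (3) holds for every client with $\rho=\rho(r)$, by the following lemmas.

| | $\kappa=1$ | $\kappa=2$ | $\kappa=3$ | $\kappa\ge4$ |
|---|---|---|---|---|
| $r=1$ | 5.5(d) | | | |
| $r=2$ | 5.8 | 5.7 | | |
| $r=3$ | 5.8 | 5.5(c) | 5.5(c) | |
| $r=4$ | 5.8 | 5.6 | 5.5(b) | 5.5(b) |
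| $r\ge5$ | 5.8 | 5.6 | 5.6 | 5.5(a) |

Since $\gamma\ge\rho(r_j)$, inequalities (2) and (3) bound the expected service cost of $j$ by $\gamma\sum_ic_{ij}x_{ij}$. The expected opening cost is $\sum_if_iz_i\le\gamma\sum_if_iy_i$. So the expected total cost is at most $\gamma\cdot OPT$.

The expected cost depends only on the distributions of $|S\cap X|$, where $X$ ranges over the singletons and the balls around clients. By Lemma 2.1(iv), we can compute it after fixing any set of coins. We fix the coins one at a time, each time choosing an outcome of positive probability that does not increase the conditional expectation. ■

Together with the lower bound of Rybicki and Byrka [12], this gives the following.

**Corollary 5.10** *Assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. For every fixed $r\ge5$, the infimum of the polynomial-time approximation ratios for metric FTFL with all requirements at least $r$ is $\rho^*$.*
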